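\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{A short derivation of the Nash equilibria of Showcase Showdown with unlimited spins}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bay\'on, Fortuny Ayuso, Grau, Oller-Marc\'en and Ruiz found Nash equilibria and
winning probabilities for four versions of $n$-player \emph{Showcase Showdown}
with unlimited spins, each spin uniform on $[0,1]$. We give a short,
self-contained proof of these results. For the three versions without
information, the method also shows that the equilibrium is unique up to null
events, and that its thresholds increase with $n$.
\end{abstract}

\section{Introduction}

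In the Showcase Showdown of the television program ``The Price is Right'',
contestants spin a wheel once or twice and try to come closest to a dollar
without going over. Coe and Butterworth \cite{CB} and Tenorio and Cason
\cite{TC} analyzed this discrete game. In the continuous model treated here,
the spins are uniform on $[0,1]$ and a player may take as many as he likes.

Mazalov and Ivashko \cite{MI} solved such a model by dynamic programming, under
the rule that the total closest to $1$ wins when everybody goes over. Seregina,
Ivashko and Mazalov \cite{SIM} studied versions with and without information
about the rivals.

Zhao \cite{Zhao}, who calls the game continuous blackjack, computed the law of
the score of a threshold strategy and found the thresholds of the sequential
game. He also determined how a best threshold reacts to a change in a rival's
threshold.

Bay\'on, Fortuny Ayuso, Grau, Oller-Marc\'en and Ruiz \cite{B} obtained
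equilibria, and the winning probabilities of all players, for the sequential
game and for three no-information games. This is the main result of their
paper. It consists of their Propositions 2--7 and the lemmas that define the
thresholds. Their proof solves a Bellman integral equation, shows by Banach's
theorem that the solution is unique, derives the law of the score from a second
integral equation, and then checks each game separately. For the non-symmetric
game, the solvability of the threshold equations rests on an implicit
differentiation whose details are omitted.

We prove this result again, for every $n\geq2$ and against arbitrary
deviations, without assuming any statement of the papers above. The
simplifications are as follows.
\begin{itemize}
\item[(A)] One telescoping sum gives both the optimality of a threshold and the
law of its score (Proposition \ref{stop}). It replaces the two integral
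equations and the fixed point theorem. The sequential game
\cite[Propositions 2--4]{B} follows directly (Proposition \ref{seq}).
\item[(B)] The two symmetric no-information games
\cite[Propositions 5 and 6]{B} reduce to a single equation (Proposition
\ref{sym}). Bernoulli's inequality shows that its root grows with $n$, so the
implicit function theorem is not needed.
\item[(C)] In the non-symmetric game \cite[Proposition 7]{B}, the piecewise
integration is replaced by the fact that the winning probabilities add up to
$1$, and the omitted computation by two monotone ratios (Proposition
\ref{asym}).
\end{itemize}
The same two ratios answer two questions left open in \cite{B}: the
no-information equilibria are unique up to null events, and the non-symmetric
thresholds increase with $n$. We do not revisit the numerical examples of
coalitions in \cite{B}.

Several ingredients are borrowed. Verifying a stopping rule with a
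superharmonic majorant is classical \cite{CRS}, and the exponential piece of
our majorant is the continuation value found in \cite{B}. Dividing the
indifference equation by its left side in order to compare thresholds is due to
Zhao \cite[Sections 3.1 and 4.4]{Zhao}, and Lemma \ref{ratio} is an integrated
form of his sign computations. Alpern and Howard \cite{AH} treated the payoff
of a draw as a parameter in the related silent duel.

Section 2 describes the games. Sections 3 and 4 concern a single player.
Section 5 solves the sequential game, and Sections 6.1 and 6.2 solve the
no-information games, which completes the proof. Section 6.3 contains the two
further results, and Section 7 concludes.

\section{The Showcase Showdown game}

There are $n\geq2$ players $A_1,\dots,A_n$. All spins are independent and
uniform on $[0,1]$. For a given player, let $S_k$ be the sum of his first $k$
spins, with $S_0=0$. A \emph{strategy} is a stopping time $T\geq1$, possibly
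using private randomization, which stops at the latest when the sum exceeds
$1$. The \emph{score} is $\xi=S_T$ if $S_T\leq1$. Otherwise the player
\emph{busts} and $\xi=0$. The highest score wins, and there is a \emph{draw} if
all scores are $0$.

\begin{enumerate}
\item \textsc{Game I} (sequential). The players move in order and see the
earlier scores. Each maximizes his probability of winning.
\item \textsc{Game II} (no information). Nobody sees another player's results.
\begin{itemize}
\item \textsc{Game II.1}. The winner gets $1$ and the others get $0$. A draw
pays $0$.
\item \textsc{Game II.2}. The winner gets $1$ and the others get $-1/(n-1)$
each. A draw pays $0$.
\item \textsc{Game II.3}. As in Game II.1, except that a draw counts as a win
for $A_n$.
\end{itemize}
\end{enumerate}

The strategy with \emph{threshold} $a\in[0,1]$ stops at the first $k$ with
$S_k>a$. Its score is denoted by $\xi_a$.

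Every strategy has $\E T<\infty$, because $P(T>k)\leq P(S_k\leq1)=1/k!$. Also,
a positive score is one of the sums $S_1,S_2,\dots$, each of which has a
density. So scores have no atoms in $(0,1]$, and ties at a positive score have
probability $0$.

\section{Optimal threshold strategies}

Consider one player who receives $g(x)$ for a score $x>0$, and nothing if he
busts.

\begin{prop}\label{stop}
Let $g:[0,1]\to\mathbb{R}$ be bounded and Borel, let $a\in[0,1]$, and put
$c=\int_a^1g$.
\begin{itemize}
\item[i)] The threshold $a$ has expected reward $e^ac$.
\item[ii)] If $g\geq0$, $g\leq c$ on $(0,a]$, and $g\geq c$ on $(a,1]$, then no
strategy has a larger expected reward.
\end{itemize}
\end{prop}

\begin{proof}
Set $g=0$ on $(1,\infty)$, so that the reward is $g(S_T)$, and let
\[
V(x)=\begin{cases}c\,e^{a-x},&0\leq x\leq a,\\ g(x),&x>a.\end{cases}
\]
A spin taken from the sum $x\in[0,1]$ lowers $V$ on average by
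$d(x)=V(x)-\int_x^1V$. Since $V$ is bounded and $\E T<\infty$, we may add these
decrements over the spins taken:
\begin{equation}\label{tele}
\E\,V(S_T)=e^ac-\E\sum_{0\leq k<T}d(S_k).
\end{equation}
For $x\leq a$ we have $\int_x^1V=c(e^{a-x}-1)+c=V(x)$, so $d(x)=0$. For the
threshold $a$, therefore, the sum in \eqref{tele} vanishes, and
$V(S_T)=g(S_T)$. This proves i). In case ii) we have $V\geq c\geq g$ on
$(0,a]$, and $d\geq g-c\geq0$ on $(a,1]$. Hence
$\E\,g(S_T)\leq\E\,V(S_T)\leq e^ac$.
\end{proof}

\begin{lem}\label{root}
Let $g\geq0$ be continuous and non-decreasing on $[0,1]$, with $g(1)>0$. Then
$D(x)=g(x)-\int_x^1g$ has exactly one zero $\kappa=\kappa(g)$, is negative to
its left, and is positive to its right. Moreover, $\kappa<1$, $g(\kappa)>0$,
and the threshold $\kappa$ is optimal.
\end{lem}

\begin{proof}
The function $D$ is continuous and non-decreasing, and $D(0)\leq0<D(1)$. At any
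zero $a$ we have $g(a)=\int_a^1g>0$, so $D$ is strictly increasing on $[a,1]$.
Thus the zero is unique, and Proposition \ref{stop} applies to it with
$c=g(a)$.
\end{proof}

\section{Distribution function of the score}

Taking for $g$ the indicator of $(t,1]$ in Proposition \ref{stop} i) gives
\begin{equation}\label{cdf}
F_a(t):=P(\xi_a\leq t)=1-e^a\bigl(1-\max\{a,t\}\bigr),\qquad 0\leq t\leq1.
\end{equation}
On $[0,a]$ this equals the probability of busting,
\[
\bP(a)=1-e^a(1-a).
\]
Since $\bP'(a)=ae^a$, this probability increases strictly from $\bP(0)=0$ to
$\bP(1)=1$. As $F_a$ has slope $e^a$ on $[a,1]$,
\begin{equation}\label{power}
\int_y^1F_a^{n-1}=\frac{1-F_a(y)^n}{ne^a},\qquad a\leq y\leq1.
\end{equation}

\begin{lem}\label{ratio}
\leavevmode
\begin{itemize}
\item[i)] For fixed $t$, the ratio $R_a(t):=F_a(t)/\bP(a)$ is at least $1$ and
is non-increasing in $a\in(0,1]$.
\item[ii)] For fixed $0<s\leq t\leq1$, the ratio $F_a(t)/F_a(s)$ is
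non-decreasing in $a\in[0,s]$.
\end{itemize}
\end{lem}

\begin{proof}
Both claims can be read from the formulas
\[
R_a(t)=\max\left\{1,\frac{1-e^a(1-t)}{\bP(a)}\right\},\qquad
\frac{F_a(t)}{F_a(s)}=1+\frac{e^a(t-s)}{1-e^a(1-s)}.\qedhere
\]
\end{proof}

\section{Game I. The sequential game}

For $r\geq1$ let $\theta_r=\kappa(\bP^{r-1})$, the only solution in $[0,1]$ of
\[
\bP(x)^{r-1}=\int_x^1\bP(t)^{r-1}\,dt.
\]
Zeroth powers are $1$ throughout, so $\theta_1=0$. As in \cite{B}, the
inequality
$\bP(\theta_r)^r=\bP(\theta_r)\int_{\theta_r}^1\bP^{r-1}<\int_{\theta_r}^1\bP^r$
shows that $\theta_r<\theta_{r+1}$.

\begin{prop}\label{seq}
Consider the following rule: when $r$ players remain and the best score so far
is $M$ (initially $0$), the next player uses the threshold
$a=\max\{\theta_r,M\}$. For all $r$ and $M$, the rule is optimal for that
player if the later ones follow it. In particular, it is a Nash equilibrium.
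Under this rule, the $m$-th of the $r$ remaining players wins with probability
\begin{equation}\label{rec}
W_r^m(M)=\begin{cases}
e^a\int_a^1\bP(t)^{r-1}\,dt,&m=1,\\[0.4em]
\bP(a)\,W_{r-1}^{m-1}(M)+e^a\int_a^1W_{r-1}^{m-1}(t)\,dt,&2\leq m\leq r.
\end{cases}
\end{equation}
\end{prop}

\begin{proof}
A score $x$ wins when $x>M$ and all later players bust. So the reward is
\[
g(x)=\mathbf{1}_{\{x>M\}}\prod_{s=1}^{r-1}\bP(\max\{\theta_s,x\}).
\]
On $(a,1]$ we have $g=\bP^{r-1}\geq\bP(a)^{r-1}\geq\int_a^1\bP^{r-1}=c$, because
$a\geq\theta_r$. On $(0,a]$ we have $g=0$ if $a=M$, and
$g\leq\bP(\theta_r)^{r-1}=c$ if $a=\theta_r$. Proposition \ref{stop} now gives
optimality and the case $m=1$. For $m\geq2$, note that the best score stays at
$M$ if the player busts and becomes $\xi_a$ otherwise, and apply Proposition
\ref{stop} i) to $W_{r-1}^{m-1}$.
\end{proof}

For $M\geq\theta_r$, formula \eqref{rec} is \cite[Proposition 3]{B}. For $r=n$
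and $M=0$ it is \cite[Proposition 4]{B}: player $A_m$ wins with probability
$P_n^m=W_n^m(0)$, where
\[
P_n^1=e^{\theta_n}\bP(\theta_n)^{n-1},\qquad
P_n^m=\bP(\theta_n)P_{n-1}^{m-1}+e^{\theta_n}\int_{\theta_n}^1W_{n-1}^{m-1}
\quad(m\geq2).
\]

\section{Game II. The no-information games}

In all three variants we may suppose that a player gets $1$ for an outright
win, $0$ for a loss, and some amount $w$ for a draw. In Game II.1, $w=0$. In
Game II.2, the increasing affine change of payoff $u\mapsto((n-1)u+1)/n$ gives
$w=1/n$. In Game II.3, $w=1$ for $A_n$ and $w=0$ for the others.

Fix a player, and let $H$ be the product of the distribution functions of his
rivals' scores. It is continuous on $[0,1]$. He expects $H(x)$ from a score
$x>0$ and $wH(0)$ from busting. Up to an additive constant, he thus faces the
problem of Section 3 with $g=H-wH(0)$. If $wH(0)<1$, Lemma \ref{root} shows
that the equation
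\begin{equation}\label{best}
H(a)=w\,a\,H(0)+\int_a^1H
\end{equation}
has exactly one root, and that this threshold is a best reply among all
strategies. The left side is the smaller one below the root, and the larger one
above it.

\subsection{Games II.1 and II.2: The symmetric cases}

Put $\lambda=1-nw$, so that $\lambda=1$ in Game II.1 and $\lambda=0$ in Game
II.2.

\begin{lem}\label{symroot}
For $n\geq2$ and $\lambda\in\{0,1\}$, the equation
\begin{equation}\label{symeq}
\bP(a)^{n-1}\bigl(1+(n-1+\lambda a)e^a\bigr)=1
\end{equation}
has exactly one root in $[0,1]$. The root lies in $(0,1)$ and increases
strictly with $n$. We call it $\alpha_n$ if $\lambda=1$, and $\gamma_n$ if
$\lambda=0$.
\end{lem}

\begin{proof}
The left side increases strictly from $0$ to a value above $1$. At the root,
Bernoulli's inequality gives
\[
\bP(a)^{-n}=\bigl(1+(n-1+\lambda a)e^a\bigr)^{n/(n-1)}>1+(n+\lambda a)e^a.
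\]
So the root for $n+1$ is larger.
\end{proof}

\begin{prop}\label{sym}
The common threshold $a=\alpha_n$ is a Nash equilibrium of Game II.1, and the
common threshold $a=\gamma_n$ is a Nash equilibrium of Game II.2. A draw has
probability $\bP(a)^n$, and each player wins with probability $(1-\bP(a)^n)/n$.
The original payoffs of Game II.2 have expectation $0$.
\end{prop}

\begin{proof}
Let the rivals use a threshold $a$, so that $H=F_a^{n-1}$, and put $p=\bP(a)$.
By \eqref{power}, equation \eqref{best} holds at $a$ exactly when
\[
p^{n-1}\bigl(ne^a(1-wa)+p\bigr)=1.
\]
Since $p=1-e^a+ae^a$, this is \eqref{symeq}. The other claims follow from
independence and symmetry.
\end{proof}

For $\lambda=1$, equation \eqref{symeq} reads $p^{n-1}=(1-p^n)/(ne^a)$. For
$\lambda=0$ it reads $p^{n-1}=1/(1+(n-1)e^a)$. These are the definitions of
$\alpha_n$ and $\gamma_n$ in \cite{B}.

\subsection{Game II.3: The non-symmetric case}

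Write $p=\bP(x)$ and $q=1-e^x(1-y)$, and let
\[
Q(x,y)=p^{n-1}\bP(y)+e^{y-x}\,\frac{1-q^n}{n}.
\]
Since $p+(n-1)e^x=1+e^x(n-2+x)$, the system in \cite[Lemma 9]{B} rearranges to
\begin{align}
(n-1)e^xp^{n-2}\,\bP(y)+Q(x,y)&=1,\label{sysa}\\
y\,p^{n-1}+\frac{1-q^n}{ne^x}&=q^{n-1}.\label{sysb}
\end{align}

\begin{prop}\label{asym}
The system \eqref{sysa}--\eqref{sysb} has exactly one solution
$(x,y)=(\epsilon_n,\delta_n)$ with $0\leq x<y\leq1$, and
$0<\epsilon_n<\delta_n<1$. The thresholds $\epsilon_n$ for $A_1,\dots,A_{n-1}$
and $\delta_n$ for $A_n$ form a Nash equilibrium of Game II.3. In it, $A_n$
wins with probability $P_n^A=Q(\epsilon_n,\delta_n)$, and each other player
with probability $(1-P_n^A)/(n-1)$.
\end{prop}

\begin{proof}
\emph{Meaning of the system.} Let $A_n$ use the threshold $y$, and let the
others use $x<y$. Then $A_n$ faces $H=F_x^{n-1}$, and each other player faces
$G=F_x^{n-2}F_y$. By \eqref{power}, equation \eqref{sysb} is \eqref{best} for
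$A_n$. By Proposition \ref{stop} i) and \eqref{power}, $A_n$ wins with
probability $Q(x,y)$, draws included, and each other player wins with
probability $e^x\int_x^1G$. Hence
\[
(n-1)e^x\int_x^1G+Q(x,y)=1.
\]
As $G(x)=p^{n-2}\bP(y)$, equation \eqref{sysa} therefore says that
$G(x)=\int_x^1G$. This is \eqref{best} for the other players. So every solution
with $x<y$ is an equilibrium with the stated probabilities.

\emph{Existence.} For $x\in[0,1)$ let $\varphi(x)=\kappa(F_x^{n-1}-p^{n-1})$ be
the root of \eqref{best} for $A_n$. Since $F_x^{n-1}-p^{n-1}$ vanishes on
$[0,x]$, Lemma \ref{root} gives $x<\varphi(x)<1$. The function $\varphi$ is
continuous, because the difference of the two sides of \eqref{best} is
continuous in $x$ and changes sign strictly at the root. Put $y=\varphi(x)$ and
consider the continuous function
\[
x\longmapsto G(x)-\int_x^1G.
\]
It is negative at $x=0$, because $G$ is continuous and non-decreasing with
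$G(0)\leq\bP(y)<1=G(1)$. It is at least $\bP(x)^{n-1}-(1-x)$, which is positive
near $1$. So a solution exists, and every solution with $0\leq x<y\leq1$ has
$0<x<y=\varphi(x)<1$.

\emph{Uniqueness.} Dividing each instance of \eqref{best} by its left side
turns the system into $A(x,y)=B(x,y)=1$, where
\[
A(x,y)=\int_x^1R_x^{n-2}R_y,\qquad
B(x,y)=\frac{y}{R_x(y)^{n-1}}+\int_y^1\left(\frac{F_x(t)}{F_x(y)}\right)^{n-1}dt.
\]
By Lemma \ref{ratio}, $A$ is strictly decreasing in $x$ and non-increasing in
$y$, while $B$ is non-decreasing in $x$. Suppose that $(x,y)$ and $(x',y')$ are
solutions with $x<x'$. Then $B(x,y')\leq B(x',y')=1$, which means that
$y'\geq\varphi(x)=y$. Hence $1=A(x',y')<A(x,y)=1$, a contradiction.
\end{proof}

This completes the proof of the equilibrium results of \cite{B}.

\begin{rem}
The wording of \cite[Lemma 9]{B} can also be read as asserting uniqueness in
the whole square $[0,1]^2$. That reading is false for large odd $n$, so the
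condition $x<y$ is needed. To see this, use the coordinates
$(x,q)\in[0.9,1]\times[-1,0]$, for which $y=1-(1-q)e^{-x}\in[0.18,0.64]$. The
right side of \eqref{sysb} minus its left side is negative at $q=0$, and is at
least $2e^{-x}(1-1/n)>0$ at $q=-1$. The left side of \eqref{sysa} is at least
$(n-1)\bP(0.18)>1$ at $x=1$, and at most $ne\,\bP(0.9)^{n-2}+2/n<1$ at $x=0.9$.
By the Poincar\'e--Miranda theorem \cite{K}, two continuous functions on a
rectangle have a common zero if one has opposite signs on the two vertical
sides and the other on the two horizontal sides. This gives a solution with
$y<x$. It has no bearing on the game, since $q=F_x(y)$ holds only for
$y\geq x$.
\end{rem}

\subsection{Uniqueness and growth of the thresholds}

The following two statements are left open in \cite{B}, in Section 7 and in
Conjecture 1 respectively.

\begin{prop}
In each of Games II.1, II.2 and II.3, every Nash equilibrium agrees almost
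surely with the one found above.
\end{prop}

\begin{proof}
In the setting of Lemma \ref{root}, with $a=\kappa$, the functions in the proof
of Proposition \ref{stop} satisfy $V>g$ on $(0,a)$ and $d>0$ on $(a,1]$. By
\eqref{tele}, an optimal strategy almost surely neither stops below $a$ nor
continues above $a$. So it agrees almost surely with the threshold $a$. In an
equilibrium, therefore, every player with $w<1$ uses a threshold less than $1$
that satisfies \eqref{best}. The same then holds for $A_n$ in Game II.3, since
he faces $H(0)<1$.

Suppose that two players with the same $w<1$ use thresholds $a<b$. Let $K$ be
the product of the distribution functions of the other $n-2$ scores. Divide the
two instances of \eqref{best} by their left sides, which are positive by Lemma
\ref{root}. With $\rho=K(0)/K(a)\leq1$, we obtain
\[
1=wa\rho+\int_a^1\frac{K(t)F_b(t)}{K(a)F_b(b)}\,dt,\qquad
1\leq wb\rho+\int_b^1\frac{K(t)F_a(t)}{K(b)F_a(b)}\,dt.
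\]
The first integrand is at least $1$ on $[a,b]$. By Lemma \ref{ratio} ii), it is
at least the second integrand on $[b,1]$. Subtracting gives
$0\geq(b-a)(1-w\rho)>0$, which is impossible. So all players with $w<1$ share a
threshold $x$. In the symmetric games $x$ solves \eqref{symeq}. In Game II.3,
$A_n$ uses $y=\varphi(x)>x$, and $(x,y)$ solves \eqref{sysa}--\eqref{sysb}.
Lemma \ref{symroot} and Proposition \ref{asym} finish the proof.
\end{proof}

\begin{prop}
For $n\geq2$ we have $\epsilon_n<\alpha_n<\epsilon_{n+1}$ and
$\delta_n<\delta_{n+1}$.
\end{prop}

\begin{proof}
The function $J_k(x)=\int_x^1R_x^{k-1}$ is strictly decreasing on $(0,1]$, and
\eqref{best} gives $J_k(\alpha_k)=1$ for $k\geq2$. For $0<x<y<1$ we have
$1\leq R_y\leq R_x$, and each inequality is strict on an interval. So the
equation $A=1$ for $k$ players yields $J_{k-1}(\epsilon_k)<1<J_k(\epsilon_k)$.
Taking $k=n$ and $k=n+1$ proves the first claim.

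Now let $x=\epsilon_n$ and $y=\delta_{n+1}$. Since $x<\epsilon_{n+1}<y$, the
function $B$ for $n+1$ players satisfies $B(x,y)\leq1$. Equivalently,
$I_n\leq1$, where
\[
I_k=\int_y^1\frac{F_x(t)^k-p^k}{q^k-p^k}\,dt
=\int_y^1\left(1+\frac{(F_x(t)/q)^k-1}{1-(p/q)^k}\right)dt.
\]
For $t>y$ we have $p<q<F_x(t)$, and the last fraction equals
\[
\int_1^{F_x(t)/q}s^{k-1}\,ds\Big/\int_{p/q}^1s^{k-1}\,ds,
\]
which increases strictly with $k$. Hence $I_{n-1}<1$, and Lemma \ref{root}
gives $y>\kappa(F_x^{n-1}-p^{n-1})=\delta_n$.
\end{proof}

\section{Conclusions and future perspectives}

All four equilibria follow from the identity \eqref{tele}. In the
no-information games it leads to the single best-reply equation \eqref{best},
and the variants differ only in the value of a draw. We have considered only
deviations by one player. The conjectures of \cite{B} on coalitions in the
no-information games are not addressed here, and it would be interesting to
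know whether the ratios of Lemma \ref{ratio} can decide them.

\end{document}
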